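# A Square-Root Law for Entropy Reconstruction of Real Functions from Fourier Coefficients, with Applications to Spectrum Estimation and Best Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The reconstruction of a real function on the circle from its Fourier coefficients of order at most $K$ is considered, with no constraint on its sign. Let $J$ be an even convex entropy integrand whose derivative grows at a rate between two positive powers. The reconstruction minimizing $\int J$ is shown to minimize a second even convex criterion $\int\Psi$, within a factor independent of $K$ and of the data, if and only if $\Psi$ is doubling and grows faster, by a power, than $\sqrt J$. In particular, for $1<\beta<\infty$ and $1\le r<\infty$, the reconstruction of least $L^\beta$ norm is bounded in $L^r$ exactly when $r>\beta/2$; the case $\beta=2$ is the theorem of M. Riesz. The root distortions of Jones and Byrne are therefore nearly optimal for all doubling criteria at once. Their reconstructions converge in $L^1$ for every integrable object, which is impossible for a linear data-consistent method, and exceed the maximum of a bounded object by at most a factor $O(\log K)$. For $1<q<\infty$, all finite $s$ are found for which best trigonometric approximation in $L^q$ is nearly best in $L^s$, uniformly in the degree.**

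## I. INTRODUCTION

THE FOURIER coefficients of order at most $K$ of a real function $R(x)$ on the circle leave the function undetermined. An entropy method selects, among the functions with these coefficients, the one that minimizes $\int J(Q(x))\,dx$ for a convex function $J$ with derivative $j$. We call this function $Q_K$. Our subject is how well $Q_K$ performs when judged by a criterion other than the one that produced it.

Jones and Byrne [1] showed that the distances underlying these methods, which are those of Bregman [2], are the only smooth integral distortions obeying directed orthogonality. Csiszár [3] reached the same class from axioms of inference. Directed orthogonality says that each method is optimal in its own distance, and so it leaves the choice of $j$ open. Jones and Byrne expected the best choice to vary with the problem. They also proposed the root distortions $j(u)=u^{1/m}$, and gave a numerical example in which $m=9$ improved on the mean square estimate while avoiding the spurious peaks of Burg's maximum entropy method (MEM).

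For the mean square method $Q_K$ is a Fourier partial sum. Its behavior under other criteria is described by the theorems of M. Riesz, Lebesgue, and Dini–Lipschitz [4]. For nonlinear methods, convergence in the mean is known when $R$ has finite entropy [5], [6], and uniform convergence is known for particular entropies and sufficiently smooth $R$ [7], [8]. For the dual problem, Brown and Lucier [9] showed that best $L^1$ approximations by polynomials of a fixed degree are nearly best in $L^s$, $s<1$. Interpolation theory provides simultaneous near-minimizers of several norms in Hardy space problems [10], but these are not the solutions of a fixed entropy method. We know of no earlier analogue of Riesz's theorem for the reconstructions considered here.

Our main result, Theorem 1, applies to every odd $j$ satisfying a two-sided power growth condition (Condition 1 below). It determines exactly which even convex criteria $\Psi$ satisfy $\int\Psi(Q_K)\le C\int\Psi(R)$, with $C$ independent of $K$ and $R$. For a root distortion, every doubling criterion qualifies. Up to a constant factor, and among such criteria, the best $j$ thus need not vary with the problem. The mean square, Shannon, and Burg methods all lack this property.

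The proof rests on a pointwise identity for $Q_K$, which yields an analytic function whose boundary values are nearly nonnegative. Several of the ingredients have precedents.

- The identity is of the type associated with Pohozaev. Test functions formed by dividing out zeros are used for band-limited extremal problems in [11].
- Products of analytic functions that are nonnegative on the circle are basic to extremal problems in Hardy spaces [12].
- The exponent $1/2$ is that of the theorem of Neuwirth and Newman [13] on positive $H^{1/2}$ functions. We obtain the quantitative form we need by the subharmonic method of Pichorides [14].
- Estimates away from the natural exponent of a nonlinear variational problem are known for the $p$-Laplacian [15] and for Bergman spaces [16].

In Sections II–IV the prior is constant; Section V treats general priors and best approximation. Except in Examples 3 and 4 and Theorem 4, reconstructions may take all real values, as in [1, Sec. V].

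## II. FOURIER DATA, REGULAR DISTORTIONS, AND THE COMPARISON OF CRITERIA

Integrals without limits are over the circle, with $dx$ normalized to have total mass one. Let $\mathcal P_K$ be the space of real trigonometric polynomials of degree at most $K$, and put $N=K+1$. The object is a finite real measure $\mu$, usually $d\mu=R\,dx$. A function $Q$ is *data consistent* if

$$\int gQ\,dx=\int g\,d\mu\qquad\text{for all } g\in\mathcal P_K. \tag{1}$$

The cosine data on $[0,\pi]$ used in [1] correspond to even objects.

Let $j$ be an increasing homeomorphism of the real line, with inverse $\varphi$. Put $J(u)=\int_0^u j$, and let $\Phi$ be the convex conjugate of $J$, so that $\Phi'=\varphi$. The projective distortion of [1] is $D(Q,P)=\int f(Q,P)\,dx$, where

$$f(u,v)=J(u)-J(v)+(v-u)j(v)=J(u)+\Phi(j(v))-uj(v).\tag{2}$$

The function $p\mapsto\int\Phi(p)\,dx-\int p\,d\mu$ is strictly convex and coercive on $\mathcal P_K$. Its minimizer gives the only data-consistent function of the form

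$$Q_K=\varphi(p),\qquad p\in\mathcal P_K.\tag{3}$$

Every data-consistent $Q$ satisfies $\int J(Q)=\int J(Q_K)+D(Q,Q_K)$. Hence $Q_K$ is the minimum distance reconstruction for any constant prior.

By a *criterion* we mean an even convex function $\Psi$ on the real line that vanishes at zero and nowhere else.

*Definition:* We say that $J$ *controls* $\Psi$ if there is a constant $C$ such that

$$\int\Psi(Q_K)\,dx\le C\int\Psi(R)\,dx \tag{4}$$

for all $K\ge0$ and all integrable $R$.

*Remark:* Since $Q_K$ depends only on the data, $R$ may be replaced in (4) by any data-consistent function. Thus (4) says that $Q_K$ solves the reconstruction problem for $\Psi$ to within the factor $C$.

We require $j$ to grow regularly.

*Condition 1:* The function $j$ is odd and is continuously differentiable for $u>0$, where $uj'(u)/j(u)$ lies between two positive constants.

Then there are $0<m_0\le m_1$ with

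$$\lambda^{m_0}\varphi(t)\le\varphi(\lambda t)\le\lambda^{m_1}\varphi(t),\qquad \lambda\ge1,\ t\ge0.$$

It follows that $\Phi(t)\asymp t\varphi(t)\asymp J(\varphi(t))$. Here $\asymp$ denotes equality up to constant factors; the constants $c$ and $C$ never depend on $K$. Young's inequality gives, for every $\epsilon>0$,

$$|ut|\le\epsilon\Phi(t)+C_\epsilon J(u).\tag{5}$$

The remaining conditions concern the criterion. Call a function $h$ *almost increasing* if $h(u)\le Ch(v)$ whenever $0<u\le v$.

*Condition 2:* The function $\Psi$ is doubling; that is, $\Psi(2u)\le C\Psi(u)$ for all $u$.

*Condition 3:* For some $\alpha>1/2$, the function $\Psi(u)/J(u)^\alpha$ is almost increasing.

## III. NECESSARY AND SUFFICIENT CONDITIONS FOR CONTROL, WITH EXAMPLES

The next lemma expresses a nonnegative measure of the oscillation of $Q_K$ near a point as an integral against the object. It is proved in Appendix I and does not require Condition 1.

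*Fundamental Lemma:* Let $Q=Q_K=\varphi(p)$, and put

$$w_y(x)=\frac{d}{dx}\Big[(p(x)-p(y))\cot\frac{y-x}{2}\Big]=\frac{p'(x)\sin(y-x)+p(x)-p(y)}{2\sin^2\frac{y-x}{2}}.\tag{6}$$

Then, for every $y$,

$$E(y):=\frac1N\int\frac{f(Q(x),Q(y))}{\sin^2\frac{y-x}{2}}\,dx=\frac2N\int w_y\,d\mu.\tag{7}$$

Let $F(t)=\sin^2(Nt/2)/(N\sin^2(t/2))$ be the Fejér kernel, and let $\sigma=F*\mu$. Since $F\in\mathcal P_K$, we also have $\sigma=F*Q$. Jensen's inequality in the first argument of $f$ therefore gives

$$f(\sigma(y),Q(y))\le E(y).\tag{8}$$

Under Condition 1 we have $J\ge0$, so (2) and (8) imply

$$\Phi(p(y))\le E(y)+\sigma(y)p(y).\tag{9}$$

We need two auxiliary estimates, both proved in Appendix II. Call a continuous increasing function $\Gamma$ on $[0,\infty)$ *regular* if $\Gamma(0)=0$, $\Gamma$ is doubling, and $\Gamma(t)/t^\alpha$ is almost increasing for some $\alpha\in(1/2,1]$.

*Lemma 1:* If $\Gamma$ is regular and $G$ is analytic on the closed unit disk with $G(0)=0$, then

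$$\int\Gamma(|G(e^{iy})|)\,dy\le C\int\Gamma\big(\operatorname{dist}(G(e^{iy}),[0,\infty))\big)\,dy,$$

where $C$ depends only on $\Gamma$.

Divide the circle into $N$ equal arcs $I_k$, indexed modulo $N$. Let $\omega_n=(1+|n|)^{-2}$, where $|n|$ is the cyclic distance from $n$ to zero. Let $b_k$ be the maximum of $|p|+|p'|/N+|p''|/N^2$ over $I_k$ and its two neighbors.

*Lemma 2:* Assume Condition 1, and let $\Gamma$ be regular. For all numbers $c_k\ge0$ and all $p\in\mathcal P_K$,

$$\sum_l\Gamma\Big(\sum_k\omega_{k-l}c_k\Big)\le C\sum_k\Gamma(c_k),\qquad \frac1N\sum_k\Gamma(\Phi(b_k))\le C\int\Gamma(\Phi(p))\,dx.$$

*Theorem 1:* Assume Condition 1. Then $J$ controls a criterion $\Psi$ if and only if Conditions 2 and 3 hold.

*Proof:* Necessity is proved in Appendix III. We prove sufficiency in three steps.

a) We first compare $E$ with an analytic function. Put $\rho=1-1/N$ and $\kappa(\zeta)=-i(1+\rho\zeta)/(1-\rho\zeta)$. For $\zeta=e^{it}$ with $|t|\le\pi$,

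$$|\kappa(\zeta)|\le2N,\qquad \Big|\kappa(\zeta)-\cot\frac t2\Big|=\frac{2(1-\rho)}{|1-\rho\zeta|\,|1-\zeta|}\le\frac{C}{Nt^2}.$$

For any finite real measure $\nu$, define

$$G_\nu(z)=\frac2N\int\kappa(ze^{-ix})\,p'(x)\,d\nu(x),\qquad a_k=N|\nu|(I_k).$$

For $x\in I_k$ and $y\in I_l$ we have

$$|w_y(x)-\kappa(e^{i(y-x)})p'(x)|\le CN^2\omega_{k-l}(b_k+b_l).$$

Indeed, if $|k-l|\le1$, Taylor's formula in (6) shows that each term on the left is at most $CN^2b_l$ in modulus. If $|k-l|\ge2$, the estimate for $\kappa-\cot$ bounds the left side by $C(|p'(x)|/N+|p(x)|+|p(y)|)/|x-y|^2$.

We also have $F(y-x)\le CN\omega_{k-l}$. Hence, for $y\in I_l$,

$$\Big|\frac2N\int w_y\,d\nu-G_\nu(e^{iy})\Big|+|p(y)|\,(F*|\nu|)(y)\le d_\nu(y):=C\sum_k\omega_{k-l}\,a_k(b_k+b_l).\tag{10}$$

b) By (5), on $I_l$ we have $d_\nu\le C\sum_k\omega_{k-l}[\epsilon\Phi(b_k)+C_\epsilon J(a_k)]$. The terms containing $\Phi(b_l)$ have been absorbed into the term $k=l$. For any regular $\Gamma$ and $0<\epsilon<1$, Lemma 2 now gives

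$$\int\Gamma(d_\nu)\,dy\le \frac{C\epsilon^\alpha}{N}\sum_k\Gamma(\Phi(b_k))+\frac{C_\epsilon}{N}\sum_k\Gamma(J(a_k)).\tag{11}$$

c) Take $\nu=\mu$. Since $p'\in\mathcal P_K$,

$$\int p'\,d\mu=\int p'\varphi(p)\,dx=\int(\Phi(p))'\,dx=0,$$

so that $G_\mu(0)=0$. Since $E\ge0$, it follows from (7), (9), and (10) that on the circle

$$\operatorname{dist}(G_\mu,[0,\infty))\le d_\mu,\qquad \Phi(p)\le|G_\mu|+d_\mu.\tag{12}$$

Let $\Gamma=\Psi\circ J^{-1}$ on $[0,\infty)$. Conditions 2 and 3 make $\Gamma$ regular, and $\Gamma(\Phi(t))\asymp\Psi(\varphi(t))$. The number $X=\int\Gamma(\Phi(p))\,dx$ is finite. By (12), Lemma 1, (11), and Lemma 2,

$$X\le C\int\Gamma(d_\mu)\,dy\le C\epsilon^\alpha X+\frac{C_\epsilon}{N}\sum_k\Psi(a_k).$$

Choosing $\epsilon$ small, we obtain

$$\int\Psi(Q_K)\,dx\asymp X\le\frac CN\sum_k\Psi\big(N|\mu|(I_k)\big).\tag{13}$$

For $d\mu=R\,dx$, Jensen's inequality bounds the right side by $C\int\Psi(R)\,dx$. Q.E.D.

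*Example 1:* Let $j(u)=|u|^{1/m}\operatorname{sgn}u$, with $m>0$. Then $Q_K$ is the data-consistent function of least $L^\beta$ norm, where $\beta=1+1/m$. For $1\le r<\infty$, Theorem 1 says that

$$\|Q_K\|_r\le C\|R\|_r\ \text{ for all $K$ and $R$}\quad\text{if and only if}\quad r>\beta/2.\tag{14}$$

For $\beta=2$ this is Riesz's theorem, together with its failure at $r=1$.

The threshold can be seen in the response to a unit mass at $x=0$. There $p$ is even, so $p'(0)=0$ and $G_\mu=0$. By (12) and Bernstein's inequality, $|p(y)|^{m+1}\le CN\|p\|_\infty(1+N|y|)^{-2}$. Consequently

$$|Q_K(y)|\le CN(1+N|y|)^{-2/\beta}.$$

The band-limited counterpart of this particular $p$ is studied in detail in [11], [17].

*Example 2:* Let $m>1$ in Example 1. These are the root distortions of [1]; when the positive solution considered there exists, it equals $Q_K$ by the uniqueness of (3). Convexity makes $\Psi(u)/u$ nondecreasing, so Condition 3 holds automatically with $\alpha=1/\beta$. Thus *a root distortion controls every doubling criterion*. This includes $|u|$, $|u|\log(1+|u|)$, and every higher power of $|u|$.

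No linear rule assigning a consistent function to the data can be bounded on $L^1$ uniformly in $K$. This follows by a classical argument: the average of such a rule over translations is the partial sum operator, whose norm is of order $\log K$.

*Example 3:* For MEM, where $j(u)=-1/u$ on $u>0$, the inequality in (14) fails for every $r>1$, already at $K=1$. Let $R$ be a unit mass spread evenly over $|x|<\delta$. The reconstruction is the Poisson kernel with parameter $(\sin\delta)/\delta$, whose width is of order $\delta^2$. The ratio of norms is of order $\delta^{-(1-1/r)}$. Here and in the next example, $R$ can be made strictly positive by mixing in a small proportion of its reconstruction.

*Example 4:* For Shannon entropy, where $j(u)=\log u$, the inequality fails for every $r>1$ at $K=3$. Fix a large $L$, put $\epsilon=L^{-3}$, and let $\delta\to0$. With $v=\sin^2(x/2)$ and $H=\epsilon/\delta$, take

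$$Q=\exp\big(-\delta^{-4}v^2(1-v)+v^2\log H\big).$$

Its restriction $Q^0$ to $|x|\le\pi/2$ is at most $\exp(-c(x/\delta)^4)$, and is at least $c$ on $|x|<\delta$. The remainder $Q^1$ is at most $H\exp(-c(x-\pi)^2/\delta^4)$, and is at least $cH$ on $|x-\pi|<\delta^2$.

Let $B=\{|x-\pi|<L\delta^2\}$. For $i=0,1,2$, choose $c_i=1+O(L^2\delta^4)$ so that $g_i=v^i-c_iv^3$ has integral zero over $B$. Then $|\int g_iQ^1|\le C\epsilon L^2\delta^5$. The functions $\delta^{-2i}g_i(\delta t)$ converge on $[-1,1]$ to the independent functions $(t^2/4)^i$. Hence there is an even function $\Delta$, supported in $|x|<\delta$, with $\int g_i\Delta=\int g_iQ^1$ and $|\Delta|\le C/L$.

Put $R=Q^0+\Delta+\eta1_B$, where $\eta\asymp H/L$ is chosen so that $\int v^3R=\int v^3Q$. Then $R\ge0$ has the same data as $Q$. For small $\delta$,

$$\|R\|_r^r\le C(\delta+L^{1-r}H^r\delta^2)\le CL^{1-r}\|Q\|_r^r.$$

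In Examples 3 and 4 the ratio $\|Q_K\|_\infty/\|R\|_\infty$ is also unbounded at a fixed $K$. Under Condition 1, by contrast, spurious peaks obey the same bound as for Fourier partial sums.

*Theorem 2:* Under Condition 1, $\|Q_K\|_\infty\le C\log(K+2)\,\|R\|_\infty$. For each distortion of Example 1, the order $\log K$ cannot be improved.

*Proof:* Let $M=\|p\|_\infty$. By (6) and Bernstein's inequality, $|w_y(x)|\le CNM\min(N,|x-y|^{-1})$. Therefore

$$\int|w_y|\,dx\le CNM\log(N+1).\tag{15}$$

At a point where $|p(y)|=M$, (7) and (9) give $\Phi(M)\le CM\|R\|_\infty\log(N+1)$. The bound follows because $\Phi(M)\asymp M\varphi(M)$. Sharpness is proved in Appendix III. Q.E.D.

## IV. CONVERGENCE, WITH APPLICATIONS TO SPECTRUM ESTIMATION

For a nonlinear method, a uniform bound together with convergence on a dense class does not imply convergence in general. We use instead the fact that, once $p$ is fixed, the right side of (7) is linear in $\mu$.

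### A. Objects of Infinite Entropy and Spectra with Lines

*Theorem 3:* Assume Condition 1.

1) If $J$ controls $\Psi$ and $\int\Psi(R)\,dx<\infty$, then $\int\Psi(Q_K-R)\,dx\to0$.

2) If $J$ controls $|u|$, then for every finite real measure $\mu$ we have $\|Q_K\|_1\le C\|\mu\|$, and $Q_K$ converges in measure to the density $R$ of the absolutely continuous part of $\mu$.

For a root distortion, then, $Q_K\to R$ in $L^r$ whenever $R\in L^r$ and $1\le r<\infty$. Moreover, the density of an arbitrary spectrum is recovered in measure, whatever lines or gaps the spectrum has.

*Proof:* In case 2) take $\Psi(u)=|u|$. Constants may now depend on $\mu$. Let $\Gamma$ and $\alpha$ be as in part c) of the proof of Theorem 1, and fix $\gamma\in(1/2,\alpha)$. Since $t^\alpha\le C(1+\Gamma(t))$, (13) and Lemma 2 give

$$\frac1N\sum_k\Phi(b_k)^\alpha\le C,\qquad\text{and hence}\qquad \|p\|_1\le\frac1N\Big(\sum_kb_k^\alpha\Big)^{1/\alpha}\le CN^{1/\alpha-1}.$$

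Let $S$ be a fixed Fejér mean of $R$, and put $d\nu=d\mu-S\,dx$. The contribution of $S$ to (7) is

$$e(y)=\frac2N\int w_yS\,dx=-\frac2N\int(p(x)-p(y))\cot\frac{y-x}{2}\,S'(x)\,dx.\tag{16}$$

Because $\|p(\cdot-t)-p\|_1\le\min(2,N|t|)\|p\|_1$, we have

$$\|e\|_1\le C\|S'\|_\infty N^{1/\alpha-2}\log(N+1)\to0.$$

Also $|G_\nu(0)|=(2/N)|\int pS'\,dx|\to0$.

By (10), the function $G_\nu-G_\nu(0)$ differs on the circle from $E\ge0$ by at most $d_\nu+|e|+|G_\nu(0)|$. Applying Lemma 1 and (11) with the regular function $t^\gamma$, we find

$$\int E^\gamma\,dy\le C\epsilon^\gamma+C_\epsilon\int J(A_K)^\gamma\,dy+o(1),$$

where $A_K$ is the step function equal to $N|\nu|(I_k)$ on $I_k$. The constants do not depend on $S$.

By Lebesgue's differentiation theorem, $A_K\to|R-S|$ almost everywhere. Furthermore, $\int J(A_K)^\alpha\le C+C\int\Psi(A_K)\le C$, uniformly in $K$ and $S$. Since $\gamma<\alpha$, uniform integrability gives $\int J(A_K)^\gamma\to\int J(R-S)^\gamma$. For the same reason, this limit tends to zero as the order of $S$ increases. Letting $\epsilon\to0$ last, we conclude that $E\to0$ in measure.

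Now $\sigma\to R$ almost everywhere [4]. The function $f(u,v)$ is continuous, is positive for $v\ne u$, and increases as $v$ recedes from $u$. Hence (8) shows that $Q_K\to R$ in measure. Together with (13), this proves 2).

For 1), the lemma of de la Vallée-Poussin provides a doubling criterion $\Lambda$ with $\Lambda(t)/t\to\infty$ and $\int\Lambda(\Psi(R))<\infty$. The criterion $\Lambda\circ\Psi$ satisfies Conditions 2 and 3. By Theorem 1 the functions $\Psi(Q_K)$ are uniformly integrable, and Vitali's theorem completes the proof. Q.E.D.

### B. Uniform Convergence for All Projective Distortions

The Fundamental Lemma also extends the Dini–Lipschitz test to the whole class of [1], including Shannon entropy. For MEM the result is close to the asymptotic theorem of Bernstein and Szegő [18, Ch. XII].

*Theorem 4:* Let $j$ have a continuous positive derivative on an open interval $\Theta$. Let $R$ take values in $\Theta$ and have modulus of continuity $o(1/\log(1/\delta))$ as $\delta\to0$. Then the reconstruction with values in $\Theta$ exists for all large $K$ and converges uniformly to $R$.

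*Proof:* Choose a compact interval in $\Theta$ whose interior contains the range of $R$. Redefine $j$ outside this interval so that it remains continuous and has slope one there. For the modified problem $Q_K$ exists, and $f(u,v)\ge c(u-v)^2$. With $\eta=\|Q_K-\sigma\|_\infty$, we have $M=\|p\|_\infty\le C(1+\eta)$.

Smoothing $R$ at scale $1/N$ gives a function $S$ with $\|R-S\|_\infty+\|S'\|_\infty/N=o(1/\log N)$. Apply (15) to $R-S$. Apply (16) to $S$, using $|p(x)-p(y)|\le M\min(2,N|x-y|)$. These give $\|E\|_\infty\le o(1)M$.

By (8), $\eta^2\le o(1)(1+\eta)$, so $\eta\to0$ and $Q_K\to R$ uniformly. For large $K$ the range of $Q_K$ lies where $j$ was not changed, and $Q_K$ then solves the original problem. Q.E.D.

## V. EXTENSION TO ARBITRARY PRIORS AND TO BEST APPROXIMATION

Assume Condition 1, and let the prior $P$ be integrable. The reconstruction is now the data-consistent function $Q=\varphi(j(P)+p)$ with $p\in\mathcal P_K$. It is obtained by minimizing $\int[\Phi(j(P)+p)-\Phi(j(P))-pR]\,dx$. By separating the case in which $|u|$ is a small fraction of $|t|$, we see from Condition 1 that

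$$|\varphi(u+t)-\varphi(t)|\le\epsilon|\varphi(t)|+C_\epsilon|\varphi(u)|.\tag{17}$$

The same inequality holds with $j$ in place of $\varphi$.

*Proposition 1:* Under Conditions 1–3, $\int\Psi(Q)\,dx\le C\int[\Psi(R)+\Psi(P)]\,dx$.

*Proof:* The function $\varphi(p)$ is the constant-prior reconstruction of $R^*=R+\varphi(p)-Q$. By Theorem 1 and (17),

$$\int\Psi(\varphi(p))\le C\int\Psi(R)+C\epsilon\int\Psi(\varphi(p))+C_\epsilon\int\Psi(P).$$

Choose $\epsilon$ small, and apply (17) once more to pass from $\varphi(p)$ to $Q$. Q.E.D.

*Theorem 5:* Let $1<q<\infty$ and $0<s<\infty$. For real $Y\in L^q$, let $T_K$ be the best approximation to $Y$ from $\mathcal P_K$ in $L^q$. The inequality

$$\|Y-T_K\|_s\le C\min_{T\in\mathcal P_K}\|Y-T\|_s\tag{18}$$

holds with $C$ independent of $Y$ and $K$ if and only if $s>q/2$ and $s\ge q-1$. For bounded $Y$,

$$\|Y-T_K\|_\infty\le C_q\log(K+2)\min_{T\in\mathcal P_K}\|Y-T\|_\infty.\tag{19}$$

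*Proof:* Use Example 1 with $m=q-1$, and put $r=s/m$. The conditions on $s$ say that $r>\beta/2$ and $r\ge1$. The polynomial $T_K$ is characterized by the orthogonality of $\varphi(Y-T_K)$ to $\mathcal P_K$. Thus $\varphi(Y-T_K)$ is the reconstruction of $R=0$ from the prior $P=\varphi(Y-T)$, with $p=T-T_K$. Proposition 1, with $\Psi(u)=|u|^r$, gives (18).

Suppose that $s<m$. Take $K=0$, and let $Y$ be the indicator of an arc of small measure $\delta$. Then $T_0\asymp\delta^{1/m}$ while $\|Y\|_s=\delta^{1/s}$, so (18) fails.

Suppose next that $s\ge m$ and (18) holds. Given a bounded $R$ with reconstruction $Q_K=\varphi(p)$, put $Y=j(Q_K-R)-p$. Then $T_K=-p$. By (18), and by (17) for $j$,

$$\|p\|_s\le C\|Y\|_s\le C\epsilon\|p\|_s+C_\epsilon\|j(R)\|_s.$$

Hence $\|Q_K\|_r\le C\|R\|_r$. Appendix III uses only bounded objects, so $r>\beta/2$.

For (19), put $U=\|Y-T\|_\infty$, $p=T-T_K$, and $M=\|p\|_\infty$; we may assume $M\ge U$. The function $\varphi(p)$ is the constant-prior reconstruction of $R^*=\varphi(p)-\varphi(Y-T+p)$. Use (12), together with the bound $|\kappa(e^{i(y-x)})|\le CN/(1+|k-l|)$ for $x\in I_k$, $y\in I_l$. This gives

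$$M^{m+1}\le C\log(N+1)\max_k\int_{I_k}|p'R^*|\,dx+CM\|R^*\|_\infty.\tag{20}$$

If $m\ge1$, then $|R^*|\le CUM^{m-1}$, and (20) gives $M\le CU\log(N+1)$.

If $m<1$, then $|R^*|\le C\min(U^m,U|p|^{m-1})$. The integral in (20) is therefore at most $CU$ times the variation of $\varphi(p)$ on $I_k$. Write $\max_{I_k}|p'|=BNM$, where we may assume $0<B\le1$. Since $|p'(z)|\le NMe^{N|\operatorname{Im}z|}$, Jensen's formula shows that $I_k$ splits into at most $C(1+\log(1/B))$ intervals on which $p$ is monotone. On each of them $\varphi(p)$ varies by at most $C(BM)^m$. The total variation is thus at most $CM^m$, and (20) again gives $M\le CU\log(N+1)$.

Since $\|Y-T_K\|_\infty\le U+M$, (19) follows. Q.E.D.

## VI. SUMMARY

We have compared entropy methods for the reconstruction of a real function on the circle from its first Fourier coefficients. Under Condition 1, minimizing $\int J$ nearly minimizes exactly those doubling criteria that grow faster, by a power, than $\sqrt J$. The mean square method just fails to control the $L^1$ norm, and the Shannon and Burg methods control no $L^r$ norm with $r>1$. The root distortions control every $L^r$ norm with $1\le r<\infty$, and lose only a logarithmic factor in the uniform norm. The same identity yields convergence theorems and the exact range in which best approximation in one norm is nearly best in another.

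The bounds concern the size of the reconstruction, and do not assert its positivity or Lipschitz dependence on the data. The argument uses analytic functions of one variable, and we make no claim for higher dimensions.

## APPENDIX I
## PROOF OF THE FUNDAMENTAL LEMMA

With $\zeta=e^{ix}$, the function $\zeta^K(p(x)-p(y))$ is a polynomial in $\zeta$ of degree at most $2K$ that vanishes at $e^{iy}$. The function $\cot\frac{y-x}2$ is a constant multiple of $(\zeta+e^{iy})/(\zeta-e^{iy})$. Hence the bracket in (6) belongs to $\mathcal P_K$, and so does $w_y$. By (1), $\int w_y\,d\mu=\int w_yQ\,dx$.

Let $A(x)=\Phi(p(x))-\Phi(p(y))$. This function is continuously differentiable, with $A'=Qp'$ and $A(y)=0$. Since $J(Q)=Qp-\Phi(p)$, (2) gives

$$f(Q(x),Q(y))=Q(x)(p(x)-p(y))-A(x).$$

Therefore, for $x\neq y$,

$$w_y(x)Q(x)=\frac{d}{dx}\Big[A(x)\cot\frac{y-x}{2}\Big]+\frac{f(Q(x),Q(y))}{2\sin^2\frac{y-x}{2}}.$$

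Integrate from $y+\epsilon$ to $y+2\pi-\epsilon$. The first term contributes a constant multiple of $[A(y-\epsilon)+A(y+\epsilon)]\cot(\epsilon/2)$, which tends to zero. The second term is nonnegative, and monotone convergence gives (7).

## APPENDIX II
## PROOFS OF LEMMAS 1 AND 2

a) For Lemma 1, first smooth $\Gamma$ by convolution in the variable $\log t$. This changes it only by bounded factors. We may then assume that $|(t\,d/dt)^2\Gamma|\le n^2\Gamma$ for some integer $n\ge1$.

Write $z=te^{i\theta}$ with $|\theta|\le\pi$, and put $U_0(z)=-\Gamma(t)\cos n\theta$. Its Laplacian is

$$\Delta U_0=t^{-2}\big[n^2\Gamma-(t\,d/dt)^2\Gamma\big]\cos n\theta.$$

This is nonnegative for $|\theta|\le\pi/(2n)$, and is at least $-2n^2\Gamma(t)/t^2$ for all $z\ne0$.

Choose $\alpha'\in(1/2,\alpha)$ so close to $1/2$ that $\theta_0=\pi-\pi/(2\alpha')<\pi/(4n)$. The function

$$u(z)=\operatorname{Re}(-z)^{\alpha'}=t^{\alpha'}\cos\big(\alpha'(\pi-|\theta|)\big)$$

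is harmonic off the positive axis and is negative for $|\theta|<\theta_0$. It is comparable to $t^{\alpha'}$ for $|\theta|\ge\pi/(3n)$.

Define a convex $C^1$ function $\chi$ by $\chi(v)=0$ for $v\le0$ and $\chi''(v)=\Gamma(v^{1/\alpha'})/v^2$ for $v>0$. Since $\alpha/\alpha'>1$, this is well defined, and $\chi(v)\le C\Gamma(v^{1/\alpha'})$. The function $\chi(u)$ is subharmonic off the origin. For $|\theta|\ge\pi/(3n)$,

$$\Delta\chi(u)=\chi''(u)|\nabla u|^2\ge c\,\Gamma(t)/t^2.$$

For a large constant $L$, therefore, $U=U_0+L\chi(u)$ is subharmonic off the origin. Being continuous, it is subharmonic in the whole plane.

We have $U\le-\Gamma(t)/2$ in the sector $|\theta|\le\theta_0$. Outside this sector, $U\le C\Gamma(t)$ and $t\le\operatorname{dist}(z,[0,\infty))/\sin\theta_0$. Thus, for all $z$,

$$U(z)\le-\tfrac12\Gamma(|z|)+C\,\Gamma\big(\operatorname{dist}(z,[0,\infty))\big).$$

Lemma 1 follows from $0=U(G(0))\le\int U(G(e^{iy}))\,dy$.

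b) Suppose that $\Lambda$ is increasing and doubling and that $\Lambda(t)/t$ is almost increasing. Then $\Lambda$ is comparable to the convex function $\int_0^t\sup_{0<u\le v}(\Lambda(u)/u)\,dv$, and so obeys Jensen's inequality up to a constant. This applies to $\Lambda(t)=\Gamma(t^{1/\alpha})$. The first assertion of Lemma 2 follows, because

$$\Big(\sum_k\omega_{k-l}c_k\Big)^\alpha\le\sum_k\omega_{k-l}^\alpha c_k^\alpha\qquad\text{and}\qquad 1\le\sum_n\omega_n^\alpha\le C.$$

c) For the second assertion we use the maximal function device of Peetre [19]. Let $V(t)=\sum_n\xi(n/N)e^{int}$, where $\xi$ is smooth and even, equals one on $[-1,1]$, and vanishes outside $(-2,2)$. Poisson summation gives

$$|V^{(i)}(t)|\le CN^{1+i}(1+N|t|)^{-4},\qquad |t|\le\pi,\quad i=0,1,2.\tag{A1}$$

Put $h_n=N\int_{I_n}|p|^{1/2}dx$. Since $p=V*p$, we have $b_k\le C\sum_n\omega_{k-n}^2b_n^{1/2}h_n$.

Let $B_k=\max_n\omega_{k-n}^2b_n$. Using $\omega_{k-l}\omega_{l-n}\le\omega_{k-n}$, we obtain

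$$B_k\le C\sum_n\omega_{k-n}^2b_n^{1/2}h_n\le CB_k^{1/2}\sum_n\omega_{k-n}h_n.$$

Hence $b_k^{1/2}\le C\sum_n\omega_{k-n}h_n$. Apply Jensen's inequality as in b), with $\Lambda(t)=\Gamma(\Phi(t^2))$, and sum over $k$.

## APPENDIX III
## NECESSITY OF THE CONDITIONS

In parts a) and c) we assume that (4) holds for all bounded $R$.

a) Take $K=1$ and $Q=\varphi(\tau\cos x)$, with $\tau>0$. A suitable multiple $R$ of $\operatorname{sgn}\cos x$ has the same data. It satisfies $|R|\le\theta\varphi(\tau)$, where

$$\theta=\int|\cos x|^{1+m_0}dx\Big/\int|\cos x|\,dx<1.$$

On a set of fixed positive measure, $|Q|\ge|\cos x|^{m_1}\varphi(\tau)\ge\sqrt\theta\,\varphi(\tau)$. Thus $\Psi(\sqrt\theta\,v)\le C\Psi(\theta v)$ for all $v>0$. Iteration gives Condition 2.

b) We next construct objects with prescribed reconstructions. For $t>0$, put

$$g(t)=2\int\varphi(t\cos x)\cos x\,dx,\qquad\Phi_1(t)=tg(t).$$

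Then $g$ is continuous and increasing, $g\asymp\varphi$, and $\Phi_1\asymp\Phi$.

Let $W$ and $A$ be analytic in the unit disk and continuous on its closure, with $W$ free of zeros and $A(0)=0$. On the circle put $h=\Phi_1(|W|)/W-A$. Let $W_K$ be the Fejér mean of $W$ of degree $K$. With $V$ as in (A1), define

$$Q=\varphi\big(\operatorname{Re}[e^{-iKx}W_K(e^{ix})]\big),\qquad R=V*\big(Q-\operatorname{Re}[e^{iKx}A(e^{ix})]\big).$$

The subtracted term has no frequency of modulus at most $K$. Hence $R$ has the same data as $Q$. Since $Q$ has the form (3), it is the reconstruction of $R$.

In the integral defining $R(y)$, replace $W_K(e^{ix})$ and $A(e^{ix})$ by $W(e^{iy})$ and $A(e^{iy})$. By (A1), the error tends to zero uniformly as $K\to\infty$. For constant $W$, the function $\varphi(|W|\cos(Kx-\arg W))$ has only odd multiples of $K$ as frequencies. When $K\ge2$, convolution with $V$ retains just its fundamental, $g(|W|)\cos(Kx-\arg W)$. Therefore

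$$R(y)=\operatorname{Re}[e^{iKy}h(e^{iy})]+o(1).\tag{A2}$$

c) Let $\Gamma=\Psi\circ J^{-1}$. For fixed $W$, as $K\to\infty$,

$$\int\Psi(Q)\,dx\to\iint\Psi\big(\varphi(|W(e^{iy})|\cos x)\big)\,dx\,dy.$$

Hence (4), (A2), and Condition 2 imply

$$\int\Gamma(\Phi_1(|W|))\,dy\le C\int\Psi(|h|)\,dy.\tag{A3}$$

Fix $\lambda=\Phi_1(\tau)>0$ and $\rho=1-\delta\in(0,1)$, and let $k(x)=\delta^2/|1-\rho e^{ix}|^2\le1$. Let $W$ be the outer function with $\Phi_1(|W|)=\lambda k$ on the circle. Because $\Phi_1(t)/t$ increases, $\log|W|$ is Lipschitz on the circle and $|W|\ge\tau k$ there. Thus $W$ is continuous and free of zeros on the closed disk, and

$$|W(\rho)|\ge\tau\delta^2/(1-\rho^2)^2\ge\tau/4.$$

Take

$$A(z)=\frac{\lambda\delta^2z}{(1-\rho z)(z-\rho)}\Big(\frac1{W(z)}-\frac1{W(\rho)}\Big),$$

whose singularity at $\rho$ is removable. Then $h=\lambda k/W(\rho)$, so $|h|\le4g(\tau)k$. By convexity and $\int k\le\delta$, we have $\int\Psi(|h|)\le\delta\Psi(4g(\tau))\le C\delta\Gamma(\lambda)$.

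Since $k(x)\ge(1+|x|/\delta)^{-2}$, dividing (A3) by $\delta$ and letting $\delta\to0$ gives $\int_1^\infty\Gamma(\lambda/v^2)\,dv\le C\Gamma(\lambda)$. After a change of variable, this reads

$$I(\lambda):=\int_0^\lambda\Gamma(t)\,t^{-3/2}dt\le C_1\Gamma(\lambda)\lambda^{-1/2}=C_1\lambda I'(\lambda).$$

Thus $I(\lambda)\lambda^{-1/C_1}$ is nondecreasing. Since $\Gamma$ is doubling, we also have $I(\lambda)\ge c\,\Gamma(\lambda)\lambda^{-1/2}$. Condition 3 follows, with $\alpha=1/2+1/C_1$.

d) Finally, we prove the sharpness of Theorem 2. Let $\varphi(t)=|t|^m\operatorname{sgn}t$ and $\rho=1-K^{-1/2}$, and put $L(z)=2-\log(1-\rho z)$. Use b) with $W=L^{1/m}$ and $A=g(1)(L-2)$. Since $\operatorname{Re}L>1$ and $|\operatorname{Im}L|<\pi/2$, we have $|\arg L|\le C/|L|$. Hence

$$h=g(1)\big(|L|e^{-i(\arg L)/m}-L+2\big)=O(1).$$

The functions $W$ and $A$ now depend on $K$. However, they are bounded by powers of $\log K$ and have Lipschitz constants $O(K^{2/3})$. On the relevant range, $\varphi$ is Hölder continuous of order $\min(m,1)$, with constant at most a power of $\log K$. By (A1), the error in (A2) still tends to zero.

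Thus $\|R\|_\infty=O(1)$, whereas $Q(0)\sim L(1)\sim\frac12\log K$.
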